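# Nested Classes in Online Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online class matching, items arrive one at a time and must be matched irrevocably to agents who like them, in a way that is fair to given classes of agents. For divisible items and a single partition into classes, a $(1-1/e)$-approximation of both class envy-freeness and class proportionality is known.

We ask what remains when classes are divided into subclasses, down to depth $d$, and fairness is required at every level. With divisible items, nesting costs nothing offline. Online, both guarantees fall to $1/2$, at very different speeds. For envy-freeness between sibling classes, the best ratio of a deterministic non-wasteful algorithm is $1/2+\Theta(2^{-d})$. For proportionality, a new algorithm, Fill-and-Pass, achieves $1/2+\Omega(1/d)$. This rate is tight, even for randomized algorithms, when the entitlement to an item is split only among the subclasses that like it. When it is split among all subclasses, we prove an upper bound of $1/2+O(\log\log d/\log d)$ and leave the exact rate open.

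## 1 Introduction

Hosseini, Huang, Igarashi, and Shah [2022] introduced class fairness in online matching through the example of a food bank. Perishable donations must be assigned to organizations on arrival, and the communities these organizations serve should be treated equitably. Their algorithm for divisible items, Equal-Filling, splits each item equally between classes and uses water-filling inside each class. It achieves a $(1-1/e)$-approximation of class envy-freeness (CEF) and class proportionality (CPROP).

**Nested classes.** This guarantee relies on each class using its portion as efficiently as possible. But a class may have fairness obligations of its own. A national food bank must be fair to regions, a region to its cities, and a city to its neighborhoods. Being fair inside a class wastes some of its capacity, which can leave the class itself unfairly treated.

**Example 1.** There are two regions. Region 1 consists of $K$ subclasses with one agent each and one large subclass. Region 2 is a single large class. Suppose that we split items equally at both levels.

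First, $2(K+1)$ items arrive that everyone likes. Each subclass of region 1 receives one unit, which saturates the $K$ single agents. Next, $2K$ items arrive that are liked only by these agents and by region 2. They all go to region 2.

Region 1 ends with value $K+1$. It could obtain $2K+1$ from the bundle of region 2, or from half of every item. Thus, one extra level takes both guarantees down to $1/2$.

This leads to our question.

> *How well can an online algorithm serve all levels of a hierarchy of classes at once, and how does the answer depend on the depth?*

### 1.1 Our Results

We study hierarchies of depth at most $d$ with arbitrary branching. Envy is measured between siblings. For proportionality, each class passes its entitlement to an item equally to its subclasses: either to all of them (CPROP), or only to those that like the item (*strong* CPROP). For divisible items, all of these requirements can be met exactly offline (Proposition 1). Table 1 summarizes the online bounds.

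- **Envy-freeness.** The optimal ratio of deterministic non-wasteful algorithms for divisible items is $1/2+\Theta(2^{-d})$ (Theorems 1 and 2). The upper bound also covers deterministic algorithms that discard items but keep a constant fraction of the optimal welfare.
- **Proportionality.** Our main algorithm, Fill-and-Pass, achieves $1/2+\Omega(1/d)$ for divisible items under any scheme of entitlements (Theorem 3). For strong CPROP this rate is optimal. For CPROP we show that the ratio also tends to $1/2$, but our bounds on the rate do not match (Theorem 4).
- **Indivisible items.** When the depth is unbounded, the best approximation of either notion of proportionality by a randomized algorithm is exactly $1/2$ (Proposition 2).

| Guarantee | Algorithm | Upper bound |
|---|---|---|
| CEF | $\frac12+\frac{2^{-d}}{25}$ | $\frac12+2^{-d}$ |
| Strong CPROP | $\frac12+\frac1{360(d+1)}$ | $\frac12+\frac1{2(d+1)}$ |
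| CPROP | $\frac12+\frac1{360(d+1)}$ | $\frac12+O\left(\frac{\log\log d}{\log d}\right)$ |

*Table 1: Results for divisible items. Both algorithms are deterministic and non-wasteful. The first upper bound is for such algorithms, and the other two hold for all randomized algorithms. The constants are not optimized, and at depth one earlier bounds are better.*

### 1.2 Related Work

**Online matching.** The optimal ratio for welfare alone is $1-1/e$ [Karp et al., 1990; Kalyanasundaram and Pruhs, 2000]. Hierarchies turn out to resemble the model in which *edges* arrive online, where Gamlath et al. [2019] proved that $1/2$ is optimal. Our Lemma 4 adapts their instance and dual solution. For edges arriving in $s$ batches, Lee and Singla [2020] obtained $1/2+2^{-O(s)}$. Fill-and-Pass uses a stopping rule that weighs the loads of both endpoints of an edge, an idea found in Wang and Wong [2015] and Wajc [2026].

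**Fair division.** Optimistic class valuations are due to Benabbou et al. [2019]. Lucet et al. [2026] study fair allocation in hierarchies with matroid-rank preferences, in an offline setting.

**Fairness in online matching.** For a single partition, Hosseini et al. [2022] also gave a randomized $0.593$-CPROP algorithm for indivisible items. Hajiaghayi et al. [2024] gave a non-wasteful randomized algorithm that is $1/2$-CEF and $1/2$-CPROP.

The closest work is by Borst and Springer [2026]. They split items equally until a load threshold and then switch to water-filling, which approximates CEF and welfare simultaneously within about $0.5468$. In our terms, this serves the root and one level of classes. Theorem 1 applies their idea recursively, and its advantage over $1/2$ roughly halves with each level. Theorems 2 and 3 show that this loss is unavoidable for envy-freeness and avoidable for proportionality. We know of no earlier work on deeper hierarchies in online class matching.

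## 2 Model

There is a bipartite graph between agents $N$ and items $M$, and an agent *likes* the items adjacent to her. A *hierarchy* is a rooted tree whose nodes are called *classes*. Each class $i$ has a set $N_i$ of agents. The root has all of $N$, and the children of a class partition its agents. Every class is at distance at most $d\ge1$ from the root. The case $d=1$ is the model of Hosseini et al. [2022].

**Matching.** A divisible matching $X$ puts a mass $x_{a,o}\ge0$ on each edge, with total at most $1$ at every agent and every item. The *load* of agent $a$ is $\ell_a=\sum_o x_{a,o}$, and she is *saturated* if $\ell_a=1$. The bundle of class $i$ is the vector $Y_i$ with entries $y_{i,o}=\sum_{a\in N_i}x_{a,o}$.

**Class valuations.** The value of class $i$ is $V_i=\sum_{a\in N_i}\ell_a$. Its *optimistic valuation* $V_i^*(y)$ is the size of a largest divisible matching to $N_i$ that uses at most $y_o$ of each item $o$. By weak duality, if $p_a,q_o\ge0$ satisfy $p_a+q_o\ge1$ on all edges incident to $N_i$, then

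$$V_i^*(y)\le\sum_{a\in N_i}p_a+\sum_o y_oq_o.\tag{1}$$

### 2.1 Solution Concepts

**Definition 1 (Class envy-freeness).** A matching is $\alpha$-CEF if $V_i\ge\alpha V_i^*(Y_j)$ for all siblings $i$ and $j$.

A *scheme of entitlements* gives each class $i$ a fraction $s_{i,o}\ge0$ of each item $o$. The root has $s_{i,o}=1$, and the entitlements of the children of a class sum to at most its own. The *share* of class $i$ is $V_i^*(s_i)$, where $s_i=(s_{i,o})_{o\in M}$. We focus on two schemes.

- In the *fixed* scheme, $s_{i,o}$ is divided equally among all children of $i$.
- In the *contested* scheme, it is divided equally among the children containing an agent who likes $o$.

**Definition 2 (Class proportionality).** A matching is $\alpha$-CPROP if every class, including the root, has value at least $\alpha$ times its share under the fixed scheme. It is *strongly* $\alpha$-CPROP if this holds under the contested scheme.

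Consider depth one with $k$ classes. By concavity, the fixed share is the most a class can secure by dividing the items into $k$ fractional bundles and taking the worst. This is the benchmark used in the proofs of Hosseini et al. The contested share is at least as large, and those proofs apply to it as well. Unlike the fixed share, it does not shrink when one adds classes that like nothing.

**Efficiency.** A matching is *non-wasteful* if every item liked by an unsaturated agent is fully assigned. It is $\beta$-USW if its size is at least $\beta$ times the maximum. Non-wastefulness implies $1/2$-USW, and $\alpha$-CPROP at the root is exactly $\alpha$-USW.

**Proposition 1.** *Every instance has a divisible matching that is non-wasteful, $1$-CEF, and strongly $1$-CPROP.*

The proof is in the appendix.

### 2.2 Online Model

The hierarchy is known in advance. Items arrive one by one with their edges and entitlements, and are matched irrevocably. The algorithm does not know the number of items, so its guarantee must hold after every step. For a randomized algorithm, we replace $V_i$ by $\mathbb E[V_i]$ on each fixed input.

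## 3 Class Envy-Freeness

### 3.1 Algorithm Nested-Filling

Let the *height* of a class be $d$ minus its distance from the root. Put $\eta=2^{-d}/12$ and define thresholds

$$\gamma_0=0,\qquad \gamma_{h+1}=\gamma_h+\ln\frac2{1+\gamma_h}+\eta .$$

**Lemma 1.** $\gamma_0<\gamma_1<\dots<\gamma_{d+1}\le1$.

*Proof.* The gaps $r_h=1-\gamma_h$ satisfy $r_{h+1}=T(r_h)-\eta$, where $T(r)=r+\ln(1-r/2)$. On $[0,1]$ we have $0\le T'\le1/2$ and $r/2-r^2/5\le T(r)\le r/2$. Let $\bar r_h$ be the same sequence with $\eta=0$. Then

$$2^{-h}\ge\bar r_h\ge2^{-h}\prod_{t\ge0}\left(1-\tfrac25\,2^{-t}\right)\ge 2^{-h}/3 .$$

By induction, $\bar r_h\ge r_h\ge\bar r_h-2\eta\ge0$ for $h\le d+1$. Hence $\gamma_h\le1$ in this range, and each increment is at least $\eta$. ∎

**Algorithm description.** While item $o$ is being assigned, a class of height $h$ is *open* if one of its agents likes $o$ and has load below $\gamma_{h+1}$.

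> **Algorithm 1: Nested-Filling.** When item $o$ arrives, feed it continuously into the root until it runs out or all agents who like it are saturated. Each class handles the flow it receives as follows.
> 1. If it has open children, it splits the flow equally among them.
> 2. Otherwise, it gives the flow to its least-loaded agents among those who like $o$.

By induction on $h$, flow entering an open class of height $h$ reaches only agents with load below $\gamma_{h+1}$. In particular, no load exceeds $1$.

**Theorem 1.** *For divisible items, Nested-Filling is non-wasteful, $\alpha$-CEF, and strongly $\alpha$-CPROP with $\alpha=\frac12+\frac{2^{-d}}{25}$.*

*Proof.* Non-wastefulness is immediate. Fix a class $i$ of height $h$, and let $W$ be either its contested share or $V_i^*(Y_j)$ for a sibling $j$. Let $n(\theta)$ count its agents with final load at least $\theta$. Then $H(\theta)=\int_0^\theta n(z)\,dz$ is the mass its agents received while their loads were below $\theta$.

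Take a positive $\theta\in[\gamma_h,\gamma_{h+1}]$, and an item $o$ liked by an agent of $i$ whose final load is below $\theta$. Throughout the step of $o$, class $i$ and its ancestors are open. So $i$ receives at least $s_{i,o}$, and at least as much as any sibling.

All of this mass reaches agents with load below $\theta$, because it goes either to open children or to the least-loaded agents. Now apply (1) with $q_o=1$ on these items and $p_a=1$ on the agents counted by $n(\theta)$:

$$W\le H(\theta)+n(\theta).$$

Since $H(\gamma_h)\ge\gamma_hn(\gamma_h)$, we get $W-H(\gamma_h)\le W/(1+\gamma_h)$. This also holds trivially for $h=0$. The displayed inequality further says that $e^\theta(W-H(\theta))$ is nonincreasing on $[\gamma_h,\gamma_{h+1}]$. Therefore,

$$W-V_i\le W-H(\gamma_{h+1})\le\frac{e^{-(\gamma_{h+1}-\gamma_h)}}{1+\gamma_h}\,W=\frac{e^{-\eta}}2\,W .$$

Finally, $1-e^{-\eta}/2\ge\frac12+\frac\eta2-\frac{\eta^2}4\ge\alpha$. ∎

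### 3.2 Impossibility Result

A class cannot favor a child with plenty of spare capacity until the other children are too full to envy it. We use this to force the loads up, one level at a time.

**Theorem 2.** *Suppose a deterministic online algorithm for divisible items is $\alpha$-CEF and $\beta$-USW, for some constant $\beta>0$, on all hierarchies of depth $d$. Then $\alpha+\alpha^2+\dots+\alpha^d\le1$, and hence $\alpha\le\frac12+2^{-d}$.*

*Proof.* Take the complete $K$-ary tree of depth $d$. Each leaf has one *regular* agent and $R$ *spare* agents, where $\beta R>(1+2d/K)K^d$. At most $R$ items will arrive. Every item is liked by all regular agents and by the spare agents of the leaves that are currently *alive*.

Initially, all leaves are alive and *finished*. Before the first item and after each item, the adversary visits the internal classes that contain a live leaf, from the bottom up. At a class $i$ of height $h$, it applies two rules.

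- If $i$ has no champion and has a finished child, one such child becomes its *champion*. All leaves under the other children die.
- If the champion has gained at least $K^{h-1}$ in value since it was chosen, $i$ becomes finished.

The input ends when the root finishes. A class loses its last live leaf only when an ancestor chooses a champion that does not contain it. In particular, some leaf is always alive.

**Spare agents receive little.** We claim that, up to and including the time a class of height $h$ finishes, its spare agents hold at most $(2h/K)K^h$. This is trivial for $h=0$.

For $h\ge1$, each child obeys the bound for height $h-1$ up to the time a champion is chosen. Afterwards, only the spare agents of the champion can gain. They gain less than $K^{h-1}+1\le2K^{h-1}$ by the time the class finishes. The claim follows.

The matching therefore has size at most $(1+2d/K)K^d$ throughout. All items could be matched to the spare agents of a live leaf, so $\beta$-USW forces the root to finish within $R$ steps.

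**Finished classes have high value.** Let $\theta_0=0$ and $\theta_h=(1-1/K)\,\alpha\,(1+\theta_{h-1})$. We claim that a class of height $h$ has value at least $\theta_hK^h$ when it finishes.

Let $j$ be its champion, and let $j'$ be any other child. When $j$ was chosen, it held mass at least $\theta_{h-1}K^{h-1}$ by induction. Class $j'$ had a live leaf until then, so its spare agents like all of this mass. Since then, $j$ has gained at least $K^{h-1}$, which the $K^{h-1}$ regular agents of $j'$ like. Thus,

$$V_{j'}\ge\alpha V_{j'}^*(Y_j)\ge\alpha(1+\theta_{h-1})K^{h-1}.$$

Summing over the $K-1$ choices of $j'$ proves the claim.

At the root, the two claims give $\theta_d\le1+2d/K$. Letting $K\to\infty$ gives $\alpha+\dots+\alpha^d\le1$. This polynomial equals $1-2^{-d}$ at $\alpha=1/2$ and has derivative at least $1$, which yields the last assertion. ∎

## 4 Class Proportionality

Proportionality lets a class take only part of its entitlement and pass the rest to its parent. We show that this freedom gives an exponentially larger advantage over $1/2$.

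### 4.1 Algorithm Fill-and-Pass

Let $D=d+1$ and $c=1/\sqrt{3D}\le1/2$. Define

$$f(u)=u(1-u),\qquad \tau(u)=1-u+cf(u).$$

The function $\tau$ decreases from $1$ to $0$ on $[0,1]$.

**Algorithm description.** Classes take turns pouring the item into their agents, and we record who pours each portion. For a class $i$, we use the following quantities.

- Its *usage* $u_{i,o}$ is the amount of $o$ poured by $i$ and its descendants, divided by $s_{i,o}$. We set $u_{i,o}=0$ if $s_{i,o}=0$.
- For $a\in N_i$, the *own load* $w_{i,a}$ is the amount poured into $a$ by $i$ and its descendants.
- The rest of her load, $g_{i,a}=\ell_a-w_{i,a}$, is a *gift* to $i$.
- Her *level* in $i$ is $z_{i,a}=\ell_a+g_{i,a}/2$.

> **Algorithm 2: Fill-and-Pass.** When item $o$ arrives:
> 1. Visit the classes with $s_{i,o}>0$, children before parents. Class $i$ pours $o$ continuously into its agents of lowest level among those who like $o$. It stops as soon as every such agent has $z_{i,a}\ge\tau(u_{i,o})$.
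> 2. Give what is left of $o$ to unsaturated agents who like it, as far as possible. This counts as a gift to every class containing the recipient.

The result is a matching. An agent receives mass in step 1 only while $\ell_a\le z_{i,a}<1$. By induction from the leaves, each class starts with usage at most $1$, and it never exceeds $1$ because $\tau(1)=0$.

**Theorem 3.** *For divisible items and any scheme of entitlements, Fill-and-Pass is non-wasteful and gives every class at least $\frac12+\frac1{360(d+1)}$ times its share.*

With $c=0$, the stopping rule would make the level and usage at the ends of every edge sum to at least $1$. That is the usual certificate for a ratio of $1/2$. The term $cf(u)$ creates a surplus, but only where the matching is fractional. The main step is to show that an $\Omega(1/\sqrt d)$ part of the matching stays fractional.

All quantities below refer to the end of the input, except inside the integral $\int_i$. This integral runs over the mass poured by $i$ and its descendants. In it, $j$ is the pouring class, $a$ is the recipient, and the integrand is evaluated at the moment of pouring. Define

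$$I_i=\sum_o s_{i,o}f(u_{i,o}),\qquad F_i=I_i+\sum_{a\in N_i}f(w_{i,a}),\qquad \Delta_i=\int_i(z_{j,a}-w_{i,a}).$$

Here $F_i$ measures how fractional the matching is inside class $i$. Since $\sum_{a\in N_i} f(w_{i,a})=\int_i(1-2w_{i,a})$, we have

$$P_i:=F_i-2\Delta_i=I_i+\int_i(1-2z_{j,a}).$$

Finally, let $\Phi(u)=\int_0^uf(t)\,dt=u^2/2-u^3/3$ and $\Psi_i=\sum_os_{i,o}\Phi(u_{i,o})$.

**Lemma 2.** *For every class $i$ and every $\kappa\in[0,1]$,*

$$P_i-\kappa\Psi_i\ \ge\sum_{j\text{ child of }i}(P_j-\kappa\Psi_j)-\frac{(2c+\kappa)^2}{16(1-\kappa/2)}\,I_i .$$

*Proof.* We compare the two sides item by item. Fix $o$ with $s=s_{i,o}>0$, and suppose the turn of $i$ raises its usage from $u-\delta$ to $u$. The function $\psi=f-\kappa\Phi$ is concave with $\psi(0)=0$. By Jensen's inequality,

$$\sum_{j\text{ child of }i} s_{j,o}\,\psi(u_{j,o})\le s\,\psi(u-\delta).$$

Class $i$ pours mass $s\delta$, all of it at levels at most $\tau(u)$. Hence $o$ contributes at least

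$$s\big[\psi(u)-\psi(u-\delta)+\delta(1-2\tau(u))\big]$$

to $P_i-\kappa\Psi_i-\sum_j(P_j-\kappa\Psi_j)$. We have

$$f(u)-f(u-\delta)=\delta(1-2u)+\delta^2,\qquad \Phi(u)-\Phi(u-\delta)\le\delta f(u)+\delta^2/2 .$$

So the bracket is at least

$$\Big(1-\frac\kappa2\Big)\delta^2-(2c+\kappa)f(u)\,\delta\ \ge\ -\frac{(2c+\kappa)^2f(u)^2}{4(1-\kappa/2)} .$$

Using $f(u)^2\le f(u)/4$ and summing over $o$ completes the proof. ∎

**Lemma 3.** *For every class $t$, the total own load $m=\sum_{a\in N_t}w_{t,a}$ satisfies $F_t\ge cm/12$.*

*Proof.* Let $J$ be the sum of $I_i$ over the subtree of $t$, and put $\Lambda=c^2J/4$. We first bound $J$. Summing Lemma 2 with $\kappa=0$ over the subtree gives $P_t\ge-\Lambda$, that is,

$$2\Delta_t\le F_t+\Lambda.\tag{2}$$

Let $A$ be the set of classes at some fixed distance below $t$. Summing Lemma 2 only over the classes of the subtree that are closer to $t$ gives

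$$\sum_{i\in A}P_i\le P_t+\Lambda.\tag{3}$$

Next, consider mass poured into an agent $a$ by a class $j$ in the subtree of some $i\in A$. At that moment $g_{i,a}\le g_{j,a}$, so

$$z_{j,a}-w_{i,a}=\tfrac12g_{j,a}+g_{i,a}\le\tfrac32g_{j,a}\le3\,(z_{j,a}-w_{t,a}).$$

This is where we use the extra weight of gifts in the levels. The integrand of $\Delta_t$ is nonnegative, so $\sum_{i\in A}\Delta_i\le3\Delta_t$. Together with (2) and (3), this gives

$$\sum_{i\in A}I_i\le\sum_{i\in A}(P_i+2\Delta_i)\le P_t+\Lambda+6\Delta_t=F_t+\Lambda+4\Delta_t\le3(F_t+\Lambda).$$

There are at most $D$ choices of $A$. Thus $J\le3DF_t+J/4$, and so $c^2J\le\frac43F_t$.

Now sum Lemma 2 over the subtree with $\kappa=2c$. The coefficient of $I_i$ is $c^2/(1-c)\le2c^2$, which gives

$$2c\,\Psi_t\le P_t+2c^2J\le\tfrac{11}3F_t .$$

Finally, $u-6\Phi(u)=f(u)(1-2u)\le f(u)$. Hence,

$$m=\sum_os_{t,o}u_{t,o}\le I_t+6\Psi_t\le F_t+\frac{11F_t}c\le\frac{12F_t}c. \qquad ∎$$

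*Proof of Theorem 3.* Step 2 ensures non-wastefulness. Fix a class $t$ and drop it from the subscripts. Let $b=2c/5\le1/5$, and let $\varphi(x)=x-bf(x)$. The slope of $\varphi$ on $[0,1]$ is at least $4/5$. Define the nonnegative numbers

$$p_a=\ell_a+\tfrac45g_a-bf(w_a),\qquad q_o=\begin{cases}\varphi(u_o)&\text{if }s_o>0,\\1&\text{otherwise.}\end{cases}$$

**Feasibility.** Take an edge $(a,o)$ with $a\in N_t$ and $s_o>0$, and let $z=\min\{z_a,1\}$. Levels never decrease, so the stopping rule gives $z\ge\tau(u_o)$. Since $0\le z-w_a\le\frac32g_a$, we also have $f(w_a)\le f(z)+\frac32g_a$. Therefore,

$$p_a=z_a+\tfrac3{10}g_a-bf(w_a)\ge\varphi(z)\ge\varphi(1-u_o)+\tfrac45cf(u_o).$$

As $\varphi(1-u)+\varphi(u)=1-2bf(u)$ and $2b=\frac45c$, we obtain $p_a+q_o\ge1$.

**Value.** Let $g=\sum_{a\in N_t}g_a$, so that $V_t=m+g$. By (1) and Lemma 3,

$$V_t^*(s_t)\le V_t+\tfrac45g+m-bF_t\le2V_t-\frac g5-\frac{c^2m}{30}\le\Big(2-\frac1{90D}\Big)V_t .$$

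The theorem follows, since $1/(2-x)\ge\frac12+\frac x4$. ∎

### 4.2 Impossibility Results

**Theorem 4.** *For divisible or indivisible items, no randomized online algorithm achieves either of the following on all hierarchies of depth at most $d$:*

- *strong $\alpha$-CPROP with $\alpha>\frac12+\frac1{2(d+1)}$;*
- *$\alpha$-CPROP with $\alpha>\frac12+\frac1{D-1}$, where $D\ge2$ is any integer with $D^D\le d$.*

Both bounds use one *base graph*, with parameters $D$ and $L$. It is built from *blocks*, whose vertices have *types*.

A block of rank $1$ consists of one new agent and one new item, both of type $1$, joined by an edge of rank $1$. A block of rank $r\ge2$ consists of $L$ blocks $B_1,\dots,B_L$ of rank $r-1$, together with $L^{r-1}$ new agents and $L^{r-1}$ new items of type $r$. It therefore has $L^{r-1}$ agents and $L^{r-1}$ items of each type $1,\dots,r$. Its edges of rank $r$ are perfect matchings between:

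- the new agents and the items of type $1$;
- the agents of type $1$ and the new items;
- for $2\le j\le r-1$ and $2\le l\le L$, the agents of type $r+1-j$ in $B_{l-1}$ and the items of type $j$ in $B_l$.

Together, these edges form a matching. Its size $\mu(B)$ is at least $(1-1/L)\,rL^{r-1}$, where $B$ denotes the block.

The items of $B_1,\dots,B_L$ arrive in this order, followed by the new items. The base graph is a block of rank $D$. The construction ensures the following property.

> (∗) If an agent of a block $B$ likes an item outside $B$, that item arrives after all items of $B$.

**Lemma 4.** *Suppose a divisible matching of the base graph puts mass at least $\rho\,\mu(B)$ on the edges inside every block $B$. Then $\rho\,(1-1/L)\le\frac{D+1}{2D}$.*

*Proof.* Let $n=L^{D-1}$, and let $m_r$ be the total mass on edges of rank $r$. Summing over the blocks of rank $r$ gives $m_1+\dots+m_r\ge\rho(1-1/L)\,rn$. Summing over $r$ gives

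$$\sum_{r=1}^D(D+1-r)\,m_r\ge\rho\Big(1-\frac1L\Big)\frac{nD(D+1)}2 .$$

Give each vertex of type $j$ the price $\max\{D/2+1-j,\,0\}$. The types at the ends of a rank-$r$ edge sum to $r+1$, so their prices sum to at least $D+1-r$. The left-hand side is thus at most the total price of all vertices, which is at most $n(D+1)^2/4$. ∎

*Proof of Theorem 4.* We replicate the base graph, so that many classes compete for each item and none can exceed its entitlement on average. Let $K$ be large and $[K]=\{1,\dots,K\}$. In a construction of depth $d$, every base vertex has $K^d$ copies, indexed by the strings in $[K]^d$. The copies of an item arrive consecutively.

Run the algorithm. On each base edge, put the expected total mass between the copies of its endpoints, divided by $K^d$. This defines a divisible matching of the base graph. We show that it satisfies Lemma 4 with $\rho=\alpha\,(K/(K+1))^d$.

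**Strong CPROP.** Let $D=d+1$. For a base edge $(a,o)$ of rank $r$, copy $\sigma$ of $a$ likes copy $\omega$ of $o$ exactly when $\sigma$ and $\omega$ agree in their last $r-1$ coordinates.

For each block $B$ of rank $r$ and each $\pi\in[K]^{D-r}$, create a class $(B,\pi)$. It contains the copies of the agents of $B$ whose index starts with $\pi$. If $r\ge2$, its children are the classes $(B_l,\pi x)$ for $l\in[L]$ and $x\in[K]$, and one leaf holding the copies of the new agents. This hierarchy has depth $d$.

Let $(a,o)$ be an edge of rank $r$ in $B$, and fix a copy of $o$. At each proper ancestor $(B',\pi')$ of $(B,\pi)$, at most $K+1$ children like this copy. They are the $K$ children whose block contains $o$, and at most one more. Indeed, $o$ has at most one edge whose rank is that of $B'$, and this edge accounts for a single agent of $(B',\pi')$.

So $(B,\pi)$ is entitled to at least $(K+1)^{-(D-r)}$ of every copy of $o$. It contains $K^{r-1}$ copies of $a$, which like disjoint sets of $K^{D-r}$ copies of $o$. Its share is therefore at least $K^{r-1}(K/(K+1))^d\mu(B)$.

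Apply the guarantee just after the last item of $B$ arrives, and sum over the $K^{D-r}$ strings $\pi$. By (∗), all the mass counted lies on edges inside $B$. This gives the hypothesis of Lemma 4. Letting $K,L\to\infty$ yields $\alpha\le\frac{D+1}{2D}$.

**CPROP.** Let $L=D$, so there are at most $D^D$ blocks. It suffices to treat the case where $d$ is one less than the number of blocks. Number the blocks $0,\dots,d$ in preorder, and give each agent the number of the block in which she is new. For each base edge, all copies of the agent like all copies of the item.

For $0\le t\le d$ and $\pi\in[K]^t$, create a class $\pi$. It contains the copies of the agents numbered at least $t$ whose index starts with $\pi$. If $t<d$, its children are the classes $\pi x$ for $x\in[K]$, and one leaf holding the copies of the agents numbered $t$. The fixed entitlement of class $\pi$ is $(K+1)^{-t}$.

Let $B$ be block number $t$, and stop just after its last item. Class $\pi$ contains $K^{d-t}$ copies of each agent of $B$. It is entitled to $K^d(K+1)^{-t}$ units of the copies of each item. So its share is at least $K^{d-t}(K/(K+1))^d\mu(B)$.

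Its other agents belong to blocks that have not started, and by (∗) they have received nothing. Using (∗) also for $B$ and summing over $\pi$ gives the hypothesis of Lemma 4. Letting $K\to\infty$ yields $\alpha\le\frac{D+1}{2(D-1)}=\frac12+\frac1{D-1}$. ∎

## 5 Randomized Algorithms for Indivisible Items

Theorem 4 shows that the $0.593$ guarantee of Hosseini et al. [2022] cannot extend to deep hierarchies. The limit $1/2$ is attained by nesting the algorithm of Hajiaghayi et al. [2024].

**Proposition 2.** *For indivisible items, there is a non-wasteful randomized algorithm that is strongly $1/2$-CPROP at every depth. No randomized algorithm is $\alpha$-CPROP at every depth for any $\alpha>1/2$.*

*Proof.* The second statement follows from Theorem 4. For the first, call a class *available* if it has an unmatched agent who likes the current item. If the root is available, walk down by choosing an available child uniformly at random. Match the item to such an agent in the leaf reached.

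Fix a class $i$. Let $p_a$ be the probability that $a$ is eventually matched, and let $q_o$ be the probability that $i$ is available for $o$. Then $p_a+q_o\ge1$ on every edge incident to $N_i$. When $i$ is available, it receives $o$ with probability at least its contested entitlement. By (1), its share is at most $2\,\mathbb E[V_i]$. ∎

## 6 Discussion

Equal-Filling gives envy-freeness and proportionality the same guarantee, but deep hierarchies separate the two notions. The advantage over $1/2$ decays exponentially for the first and no faster than $1/d$ for the second.

The main question we leave open is the rate for fixed entitlements, which lies between $\Omega(1/d)$ and $O(\log\log d/\log d)$. The leading constants for the other two notions are also open. For indivisible items, can a randomized algorithm achieve $1/2+\Omega(1/d)$ for proportionality? And what fraction of the maximin share can a deterministic algorithm guarantee at all levels at once?

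## References

- N. Benabbou, M. Chakraborty, E. Elkind, and Y. Zick. Fairness towards groups of agents in the allocation of indivisible items. *IJCAI*, 2019.
- S. Borst and M. Springer. Beyond the half-approximation: Fair and efficient online class matching. arXiv:2605.23408, 2026.
- B. Gamlath, M. Kapralov, A. Maggiori, O. Svensson, and D. Wajc. Online matching with general arrivals. *FOCS*, 2019.
- M. Hajiaghayi, S. C. Jahan, M. Sharifi, S. Shin, and M. Springer. Fairness and efficiency in online class matching. arXiv:2410.19163, 2024.
- H. Hosseini, Z. Huang, A. Igarashi, and N. Shah. Class fairness in online matching. arXiv:2203.03751, 2022.
- B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 2000.
- R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
- E. Lee and S. Singla. Maximum matching in the online batch-arrival model. *ACM Transactions on Algorithms*, 2020.
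- M. Lucet, N. Benabbou, A. Beynier, and N. Maudet. Multilevel fair allocation with matroid-rank preferences. arXiv:2512.24105, 2026.
- D. Wajc. Asymptotically tight fractional online matching under edge arrivals. arXiv:2608.23350, 2026.
- Y. Wang and S. C. Wong. Two-sided online bipartite matching and vertex cover: Beating the greedy algorithm. *ICALP*, 2015.

## Appendix: Omitted Material from Section 2

*Proof of Proposition 1.* Among the divisible matchings of maximum size, minimize the sum of $y_{i,o}^2$ over all items and all classes at distance $1$ from the root. Subject to that, minimize the same sum at distance $2$, and so on. The resulting matching is non-wasteful.

For a class $i$, let $S_i\subseteq N_i$ be the smallest set with two properties: it contains the unsaturated agents of $i$, and it contains every agent of $i$ who holds part of an item liked by an agent of $S_i$. Let $T_i$ be the set of items liked by agents of $S_i$. Agents outside $S_i$ are saturated and hold no part of $T_i$. Using (1), we get

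$$V_i=|N_i\setminus S_i|+\sum_{o\in T_i}y_{i,o},\qquad V_i^*(y')\le|N_i\setminus S_i|+\sum_{o\in T_i}y'_o\quad\text{for every bundle }y'.$$

It therefore suffices to show that every $o\in T_i$ satisfies $y_{i,o}\ge s_{i,o}$ under the contested scheme, and $y_{i,o}\ge y_{j,o}$ for all siblings $j$.

By shifting mass along an alternating path inside $N_i$, class $i$ can absorb a little more of $o$ without changing its other entries $y_{i,o'}$. Hence $o$ is fully assigned, since the matching has maximum size. Also $y_{i,o}\ge y_{j,o}$. Otherwise, moving a little of $o$ from $j$ to $i$ would lower the sum of squares at their distance from the root and preserve all earlier objectives.

Finally, $T_i$ is contained in the corresponding set of each ancestor of $i$. So along the path from the root to $i$, each class holds at least as much of $o$ as each of its siblings. Only children that like $o$ hold any of it, and thus $y_{i,o}\ge s_{i,o}$. ∎
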